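# A Short Proof of the Gusfield–Pitt Bounds for Node Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Gusfield and Pitt described a general weight-subtraction heuristic for node cover. They proved that on any graph with positive node weights and at least one edge, its output weighs less than twice the optimum, and the part of the output outside an optimal cover weighs at most the optimum. In this paper we derive their whole theorem from one comparison: in each iteration, a fixed node cover loses at least as much weight as the nodes outside it. The argument is a shortened relative of the local ratio argument. The same reasoning identifies their tree algorithm with the algorithm of Bar-Yehuda and Even, when ties may be broken freely. It also proves their factor of $d$ bound for subset selection, provided the required sets can always be found and each subtraction is made in full.

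## 1. Introduction

The weighted node cover problem is NP-hard [GJ], but can be approximated within a factor of two. Hochbaum [H] did this by linear programming, and Bar-Yehuda and Even [BE81] and Clarkson [C] gave fast algorithms that repeatedly lower the weights of adjacent nodes. Gusfield and Pitt [GP] found a common generalization, algorithm A. Their main theorem bounds both the weight of its output and the weight of its *error*, the part of the output outside an optimal cover. Their proof gives money to the nodes of the optimal cover and maintains two invariants through four cases of tax payments.

Shorter proofs of the factor of two are now standard. One puts prices on the edges and counts them twice [BE81], [BCS]. Gonzalez [G] gave a proof free of linear programming. The shortest we know is the local ratio argument [BE85], in the form given by Bar-Yehuda [B]; see also [BBFR] and [KY].

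These proofs aim at the weight of the output. Our aim is the weight of the error, a stronger bound that takes less work. It needs three sentences, with no money, edge prices or decomposition of the weight function, and the rest of the theorem follows from it.

The comparison we use has two earlier sources. Near the end of their proof, Gusfield and Pitt remark that at least half of each payment goes to the optimal cover. Our proof amounts to seeing that this remark, applied directly to the weights, makes the rest of their scenario unnecessary. Also, as we recall it, the usual analysis of Pitt's randomized algorithm [P] compares the expected weight chosen inside and outside an optimal cover.

Section 2 gives the proof, and section 2.4 says exactly what is saved over the local ratio argument. Sections 3 and 4 treat the other three theorems of [GP]. No result from the literature is used in any proof.

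### 1.1. Definitions

Throughout, $G$ is a finite undirected graph without loops, and every node $v$ has a weight $w(v)>0$. A *node cover* is a set of nodes meeting every edge. It is *minimal* if no proper subset is a node cover, and *optimal* if it has least weight.

**Definition:** For a function $f$ on nodes and a set $X$, write $f(X)=\sum_{v\in X}f(v)$.

The algorithms keep a value $t(v)\ge 0$ for each node, which starts at $w(v)$ and never increases. A deleted node keeps its last value.

**Definition:** The amount a set $X$ *loses*, during an iteration or a whole run, is the amount by which $t(X)$ falls.

## 2. The Heuristic and Its Accuracy

**Algorithm A**

0. Set $t\leftarrow w$ and $C\leftarrow\emptyset$.
1. If no nodes remain, go to step 4. Otherwise choose a remaining node $i$ and a set $U$ of its remaining neighbors. Call $\{i\}$ and $U$ the two *sides*. The *light* side is $\{i\}$ if $t(i)\le t(U)$, and is $U$ otherwise.
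2. Let $\delta=\min[t(i),t(U)]$. Subtract a total of $\delta$ from each side, divided among the nodes of $U$ in any way that keeps $t\ge0$.
3. Add the light side to $C$. Delete it from the graph, delete all isolated nodes, and go to step 1.
4. Output any minimal node cover $H\subseteq C$ of the original graph.

An edge disappears only when one of its ends enters $C$, so $C$ is a node cover in step 4.

**Definition:** $K$ is the set of nodes whose final $t$ value is zero.

Step 2 brings the light side to zero, so $H\subseteq C\subseteq K$.

In [GP], steps 2 and 3 are written as two cases, and the $t$ values of the light side are left unreduced. Those nodes are deleted at once, so the difference affects no later choice. The possible runs and the sets $C$, $H$ and $K$ are therefore exactly those of [GP].

### 2.1. Specializations

As shown in [GP], algorithm A includes the algorithms of Clarkson [C], Gavril [GJ] and Savage [S]. When $U$ is always a single node it is the algorithm of [BE81], which we call BE.

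### 2.2. Accuracy of algorithm A

**Theorem 1** (Theorem 1 of [GP])**:** Let $G$ have at least one edge, and let $I$ be any node cover of $G$, for instance an optimal one. Every completed run of algorithm A satisfies

$$w(K-I)\le w(I).\tag{1}$$

Consequently $w(K)\le 2w(I)$, $\;w(H-I)\le w(I)$, and $w(H)<2w(I)$.

**Proof:** In each iteration, $I$ contains one whole side, since a node cover that omits $i$ contains all of $U$. The two sides lose equal amounts and no other node loses anything, so $I$ loses at least as much as $K-I$ does. Over the run, $K-I$ loses all of its weight and $I$ loses at most all of its weight, which proves (1).

Now $w(K)\le w(K-I)+w(I)\le 2w(I)$, and $w(H-I)\le w(I)$ because $H\subseteq K$. Finally, $H$ is minimal, so either $H=I$ or $H$ omits a node of $I$. In the first case $w(H)=w(I)<2w(I)$. In the second, $w(H)=w(H\cap I)+w(H-I)<w(I)+w(I)$. □

The assumption of an edge, implicit in [GP], serves only to ensure $w(I)>0$ for the strict inequality.

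### 2.3. An interpretation

Gusfield and Pitt asked why it should help to make the neighbors of a chosen node cheaper. The proof gives a direct answer. If the light side contains an error, then the other side lies in $I$, and its weight is what covers that error in (1). The subtraction ensures that the same weight is never used for a second error.

It also gives their running bound on the error.

**Corollary 1:** After any number of iterations, let $D$ be the sum of the values of $\delta$ so far. Then $w(C-I)\le D\le w(I)$ for every node cover $I$.

**Proof:** In each iteration $I$ contains a side, so $I$ loses at least $\delta$ and the nodes outside $I$ lose at most $\delta$. The nodes of $C$ have lost all of their weight. □

### 2.4. Comparison with the local ratio argument

The local ratio argument of [B] makes two estimates for each iteration: the whole graph loses $2\delta$, and an optimal cover loses at least $\delta$. It sums each estimate over the run and joins the results:

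$$w(K)\le 2\sum\delta\le 2w(I).$$

This conclusion does not by itself imply the error bound, since it allows a cover disjoint from $I$ and heavier than $I$. To obtain all of Theorem 1, one must return to the estimates and separate the losses inside $I$ from those outside, or apply them to $K\cup I$.

Our proof makes that separation first, and then has no use for the total loss, the sum $\sum\delta$, or the constant two. One comparison, summed once, gives (1), from which all three bounds follow.

The saving is in the number of steps, and we claim no new principle. For one iteration, "the outside loses no more than $I$" is a rearrangement of "the graph loses at most twice what $I$ loses". For the factor of two alone the gain over [B] is small, because that proof is already very short.

## 3. The BE Algorithm and the Tree Algorithm

Gusfield and Pitt also explain BE through an algorithm that has no $t$ values. Their proofs use inductions on recurrences for covers of subtrees. Counting losses avoids the recurrences.

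**Definition:** For a rooted tree $T$, let $d(T)$ be the least weight of a node cover of $T$, and $d'(T)$ the least weight of one containing the root.

**Algorithm A′**

0. Make each node of $G$ a rooted tree by itself.
1. While some edge $(x,y)$ of $G$ joins the roots of two trees $T_x$ and $T_y$, choose such an edge and merge the trees along it. The new root is $y$ if $d'(T_x)+d(T_y)<d'(T_y)+d(T_x)$, is $x$ if the reverse inequality holds, and is either one in a tie.
2. Output the nodes that are not roots.

A run of BE also builds rooted trees, from the edges it chooses. Each tree has exactly one node outside $C$, which we take as its root. This holds initially, and it persists because each iteration joins two roots and puts one of them in $C$.

**Lemma 1:** Between iterations of BE, every tree $T$, with root $r$, satisfies

$$d'(T)-d(T)=t(r)\qquad\text{and}\qquad d(T)+d'(T)=w(T).$$

**Proof:** The nodes of $T$ have lost weight only in the iterations that chose edges of $T$. Let $L$ be the sum of $\delta$ over those iterations. A node cover $J$ of $T$ contains an end of each edge, so it has lost at least $L$. That is,

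$$w(J)\ge L+t(J).$$

Equality holds for both classes in the two-coloring of $T$, since each contains exactly one end of each edge. On $T$, the function $t$ is zero except possibly at $r$. Hence $d(T)=L$, attained by the class without $r$, and $d'(T)=L+t(r)$, attained by the class with $r$. The two classes partition $T$, so these values sum to $w(T)$. □

**Theorem 2** (Theorems 2 and 3 of [GP])**:** If ties may be broken either way, BE and A′ can build exactly the same sequences of rooted forests. Every tree $T$ in these forests, with root $r$, satisfies $d(T)\ge w(T-r)/2$.

**Proof:** The algorithms start with the same forest. From a common forest they may choose the same edges, namely those joining two roots. Algorithm A′ may make $y$ the root exactly when

$$d'(T_x)-d(T_x)\le d'(T_y)-d(T_y).$$

By Lemma 1 this says $t(x)\le t(y)$, which is exactly when BE may put $x$ in $C$. So each algorithm can copy every move of the other. Lemma 1 also gives $2d(T)=w(T)-t(r)\ge w(T)-w(r)$. □

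## 4. Other Subset Selection Problems

The proof of Theorem 1 uses the graph only to know that $I$ contains one of two sides. We now allow up to $d$ sides, which may overlap. In this section $d$ is a positive integer.

**Definition:** A *subset selection problem* consists of a finite set $S$, nonnegative weights $w$, and a property $P$ of subsets of $S$ that is preserved under taking supersets. We assume that $S$ itself has property $P$. An *optimal solution* is a least-weight subset with property $P$.

**Algorithm A″**

0. Set $t\leftarrow w$ and $C\leftarrow\emptyset$.
1. If $C$ has property $P$, output a minimal subset $H$ of $C$ with property $P$, and stop.
2. Find sets $X_1,\dots,X_k\subseteq S$, with $1\le k\le d$ and every $t(X_j)>0$, such that each optimal solution contains at least one of them. Let $\delta=\min_j t(X_j)$.
3. Take the sets in any order. From each, subtract a total of $\delta$, or all that remains in it if that is less, keeping $t\ge0$.
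4. Set $C\leftarrow\{s: t(s)=0\}$ and go to step 1.

Step 3 needs a comment. In [GP], a set attaining the minimum is brought to zero, and "at most" $\delta$ is subtracted from each other set. We read this as a full subtraction, cut short only when a set runs out.

Some such reading is necessary. Consider node cover, with $d=2$, on a star whose center has weight 2 and whose five leaves have weight 1. If nothing need be subtracted from the center, the algorithm can output the five leaves, and $5>2\cdot2$.

**Theorem 3** (Theorem 4 of [GP], with step 3 as above)**:** Suppose step 2 can be carried out whenever it is reached. Then A″ stops after at most $|S|$ iterations, and for every optimal solution $I$,

$$w(C-I)\le(d-1)\,w(I)\qquad\text{and}\qquad w(H)\le d\,w(I).$$

**Proof:** Each iteration brings a set with $t(X_j)=\delta>0$ to zero, so some element newly reaches zero. This bounds the number of iterations.

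In an iteration, every $X_j$ loses at least $\delta$. Either it loses $\delta$ on its own turn, or it ends at zero after starting with at least $\delta$. So $I$, which contains some $X_j$, loses at least $\delta$. The total loss is at most $d\delta$, so the elements outside $I$ lose at most $d-1$ times what $I$ loses.

Over the run, $C-I$ loses all of its weight and $I$ loses at most all of its weight. This gives the first bound, and $w(H)\le w(C-I)+w(I)$ gives the second. □

## 5. References

[B] Bar-Yehuda, R., "One for the Price of Two: A Unified Approach for Approximating Covering Problems", Algorithmica 27 (2000) 131–144.

[BBFR] Bar-Yehuda, R., K. Bendel, A. Freund and D. Rawitz, "Local Ratio: A Unified Framework for Approximation Algorithms", ACM Computing Surveys 36 (2004) 422–463.

[BCS] Bar-Yehuda, R., K. Censor-Hillel and G. Schwartzman, "A Distributed $(2+\epsilon)$-Approximation for Vertex Cover in $O(\log\Delta/\epsilon\log\log\Delta)$ Rounds", arXiv:1602.03713, 2016, Theorem 2.1.

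[BE81] Bar-Yehuda, R. and S. Even, "A Linear Time Approximation Algorithm for the Weighted Vertex Cover Problem", J. Algorithms 2 (1981) 198–203.

[BE85] Bar-Yehuda, R. and S. Even, "A Local-Ratio Theorem for Approximating the Weighted Vertex Cover Problem", Annals of Discrete Mathematics 25 (1985) 27–46.

[C] Clarkson, K., "A Modification of the Greedy Algorithm for Vertex Cover", Information Processing Letters 16 (1983) 23–25.

[G] Gonzalez, T. F., "A Simple LP-Free Approximation Algorithm for the Minimum Weight Vertex Cover Problem", Information Processing Letters 54 (1995) 129–131.

[GJ] Garey, M. and D. Johnson, *Computers and Intractability*, Freeman, 1979.

[GP] Gusfield, D. and L. Pitt, "Understanding Approximations for Node Cover and Other Subset Selection Problems", Yale University, YALEU/DCS/TR-308, 1984.

[H] Hochbaum, D. S., "Approximation Algorithms for the Set Covering and Vertex Cover Problems", SIAM J. Computing 11 (1982) 555–556.

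[KY] Koufogiannakis, C. and N. E. Young, "Greedy $\Delta$-Approximation Algorithm for Covering with Arbitrary Constraints and Submodular Cost", arXiv:0807.0644.

[P] Pitt, L., "A Simple Probabilistic Approximation Algorithm for Vertex Cover", technical report, Yale University, 1985.

[S] Savage, C., "Depth First Search and the Vertex Cover Problem", Information Processing Letters 14, no. 5, 1982.
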